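\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\SR}{\mathit{SR}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}: }

\begin{document}

\title{A short evaluation of the first- and second-order spectral form factor
diagrams of mixing random-phase models in all Dyson classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kumar, Prosen, and Roy expanded the spectral form factor (SFF) of periodically
kicked many-body systems in diagrams, using the random phase approximation.
They found that at long times the first two orders sum to $2t-2t^2/\cN$, $t$,
and $2t+2t^2/\cN$ in the orthogonal, unitary, and symplectic classes, where
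$\cN$ is the Hilbert space dimension. We prove this by one short calculation
common to the three classes, with exponentially decaying errors, for every kick
that satisfies a mixing condition. In the first two classes the condition is
theirs. In the symplectic class their spectral condition is insufficient, and
we replace it by one that is necessary and sufficient. Like the original
result, the theorem concerns the retained diagrams. We also bound all the
omitted diagrams in a special setting, where the kick is tensored with a
Fourier matrix whose prime order exceeds a fixed power of $t$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Chaotic quantum systems are expected to share their spectral correlations with
random matrix theory (RMT) \cite{BGS}. For a Floquet operator $U$ on a space of
dimension $\cN$, a standard test is the spectral form factor (SFF),
$K(t)=\langle|\tr U^t|^2\rangle$. Let $\epsilon=\cT^2=\pm1$ if there is a
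time-reversal symmetry $\cT$, and let $\epsilon=0$ otherwise. For
$1\ll t\ll\cN$, the three circular ensembles give \cite{Haake}
\begin{equation}\label{eq:RMT}
K_{\rm RMT}(t)=\kappa t-\frac{2\epsilon t^2}{\cN}+\dots,
\qquad \kappa=1+\epsilon^2,
\end{equation}
where both members of a Kramers pair are counted. In periodic orbit theory, the
first term is due to Berry \cite{Berry}, the second to Sieber and Richter
\cite{SieberRichter}, and the full series to M\"uller \textit{et al.}
\cite{Muller}. On quantum graphs, a doubly stochastic matrix plays the role of
the classical dynamics \cite{Tanner}, and Berkolaiko, Schanz, and Whitney
\cite{BSW} obtained the second term for $\epsilon=1$. Its change of sign for
$\epsilon=-1$ was explained by Heusler \cite{Heusler} and by Bolte and Harrison
\cite{BH} through an additional average over spin rotations.

For many-body systems without a classical limit, Kos, Ljubotina, and Prosen
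\cite{KLP} used a random phase approximation (RPA) to find both terms in kicked
Ising chains. Roy and Prosen \cite{RP} extended the first term to other kicks.
Kumar, Prosen, and Roy \cite{KPR} then obtained both terms for general kicks in
all three classes; see Ref.~\cite{KR} for a later use of the expansion. Their
derivation has three sets of diagrammatic rules and five auxiliary theorems.
For $\epsilon=-1$, it must also deal with $2^t$ variants of every diagram.

Here we give a short proof of their result. We keep products of operators along
a path intact, instead of expanding them in a basis, so that the $2^t$ variants
are summed automatically. A single rule then evaluates any long arc of a
diagram, and the symmetry class enters only through the numbers $\kappa$ and
$\epsilon$. Each second-order diagram is bilinear in its two arcs, so the rule
determines it up to a decaying error. No eigenvectors, classification of terms,
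or special cases for short arcs are needed.

Several ingredients come from earlier work. The families of diagrams are those
of Refs.~\cite{KLP,KPR}. The observation that a long arc and unitarity produce
a telescoping sum is due to Ref.~\cite{BSW}. It also underlies the reduced
diagrams of Ref.~\cite{KPR}, whose appendices separate stationary and decaying
modes for $\epsilon=0,1$. Our computation of the sign is a form of the
Frobenius--Schur identity used in Ref.~\cite{BH}, but it requires no average
over spins.

Section~\ref{sec:model} fixes the model and the diagrams, and
Sec.~\ref{sec:results} states the results. The whole proof of the main theorem
is in Secs.~\ref{sec:rule}--\ref{sec:second}. Two supplements are not needed
for it. Section~\ref{sec:omitted} bounds the omitted diagrams for kicks with a
large Fourier factor, and the Appendix discusses the mixing condition for
$\epsilon=-1$.

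\section{Models and observables of interest}\label{sec:model}

A Hamiltonian $H_0$ kicked by $H_1$ at integer times has the Floquet operator
$U=VW$, with $V=e^{-iH_1}$ and $W=e^{-iH_0}=\sum_xz_xP_x$. Here the $P_x$ are
the spectral projectors of $H_0$. In the RPA, $V$ and the $P_x$ are fixed,
while the $z_x$ are independent and uniform on the unit circle. The projectors
have rank one for $\epsilon=0,1$ and rank two for $\epsilon=-1$. For
$\epsilon=\pm1$, the antiunitary operator $\cT$ satisfies
\begin{equation}\label{eq:T}
\cT P_x\cT^{-1}=P_x,\qquad \cT V\cT^{-1}=V^{-1},\qquad \cT^2=\epsilon .
\end{equation}
All matrices are written in an eigenbasis of $H_0$, and a bar denotes entrywise
complex conjugation.

For a word $w=x_1\dots x_n$ of length $|w|=n\ge0$, let
$\tilde w=x_n\dots x_1$, and put
\begin{equation}
U_x=VP_x,\qquad U_w=U_{x_1}\cdots U_{x_n},\qquad
a(w)=\tr U_w,\qquad b(w)=a(w)+a(\tilde w).
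\end{equation}
The amplitude $a$ is invariant under cyclic rotations of the word, and $b$ is
invariant under rotations and reversal. With $z_w=z_{x_1}\cdots z_{x_n}$, we
have
\begin{equation}
K(t)=\sum_{|w|=|w'|=t}\langle z_w\overline{z_{w'}}\rangle\,
a(w)\overline{a(w')} .
\end{equation}

A joint moment is the sum, over all partitions of its factors, of the products
of the joint cumulants of the blocks \cite{LS}. Here a cumulant vanishes unless
its block consists of $k$ copies of one $z_x$ and $k$ copies of
$\overline{z_x}$. Call its value $c_k$, so that $c_1=1$ and $c_2=-1$. A
\emph{diagram} $D$ is a partition of the $2t$ positions in $w$ and $w'$ such
that each block has equally many positions from the two words. Then
\begin{equation}\label{eq:exact}
K(t)=\sum_Dc_DX_D ,
\end{equation}
where $c_D$ is the product of the $c_k$ over the blocks, and $X_D$ is the sum
of $a(w)\overline{a(w')}$ over all ways of assigning one letter to each block.

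This is the expansion in Eqs.~(20)--(22) of Ref.~\cite{KPR}. Partitions into
pairs are the permutations of that paper, and partitions with one block of size
four are its corrections for a repeated phase. For $\epsilon=-1$, the traces
$a(w)$ and $a(w')$ run over both states of every doublet. Thus $X_D$ already
contains the $2^t$ variants, as well as both kinds of repetition,
$\{\underline n,\underline n\}$ and $\{\underline n,\cT\underline n\}$.

The first order consists of the diagrams in which $w'$ is a rotation of $w$ or
of $\tilde w$:
\begin{equation}\label{eq:K1}
K^{(1)}(t)=t\sum_{|w|=t}a(w)\overline{b(w)} .
\end{equation}
The second order consists of four families: transpositions ($T$), repetitions
($R$), sub-sequence reversals ($S$), and reversals between repeated letters
($\SR$). With sums over letters $x,y$ and words $u,v$ of lengths $m,n$, they are
\begin{equation}\label{eq:families}
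\begin{aligned}
T(m,n)&=\sum_{x,y,u,v}a(xuyv)\,\overline{b(yuxv)},&\qquad
R(m,n)&=\sum_{x,u,v}a(xuxv)\,\overline{b(xuxv)},\\
S(m,n)&=\sum_{u,v}a(uv)\,\overline{b(\tilde uv)},&
\SR(m,n)&=\sum_{x,u,v}a(xuxv)\,\overline{b(x\tilde uxv)} .
\end{aligned}
\end{equation}
For $t\ge9$, their total is
\begin{equation}\label{eq:K2}
K^{(2)}(t)=\frac{t^2}{2}\Bigg[\sum_{m=0}^{t-2}(T-R)(m,t-2-m)
+\sum_{m=4}^{t-4}S(m,t-m)-\sum_{m=2}^{t-4}\SR(m,t-2-m)\Bigg].
\end{equation}
The factor $t^2$ counts the rotations of the two words, and the factor $1/2$
compensates for exchanging the arcs $u$ and $v$. The ranges prevent double
counting: reversing two or three letters is a transposition, and reversing
fewer does nothing. These are the families of Sec.~XI of Ref.~\cite{KPR}, with
the ranges of its Appendices D and E.

\section{Outline of the results}\label{sec:results}

The long-time behavior is governed by the averaged channel
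\begin{equation}
\Phi(A)=\langle UAU^\dagger\rangle=\sum_xU_xAU_x^\dagger ,
\end{equation}
which preserves the trace and fixes the identity. We write $\Tr$ for the trace
of a linear map on matrices, and $\Pi(A)=(\tr A/\cN)\,\mathbf 1$. We also use
the matrices $\cM_{ij}=|V_{ij}|^2$ and
$\tilde\cM_{ij}=V_{ij}\overline{V_{ji}}$ of Ref.~\cite{KPR}.

Let $\lambda$ be the largest modulus among the eigenvalues of $\Phi$ on
traceless matrices and, if $\epsilon=0$, the eigenvalues of $\tilde\cM$. We
call the kick \emph{mixing} if $\lambda<1$. Equivalently, there are $C\ge1$ and
$0<\rho<1$ such that, for all $n\ge0$,
\begin{equation}\label{eq:mix}
\|\Phi^n-\Pi\|\le C\rho^n
\qquad\text{and, if }\epsilon=0,\qquad
\|\tilde\cM^n\|\le C\rho^n .
\end{equation}
Here $\|\cdot\|$ is the largest modulus of a matrix element. Any
$\rho\in(\lambda,1)$ is allowed, and so is $\rho=\lambda$ if $\lambda>0$ and
the eigenvalues of that modulus have no nontrivial Jordan blocks.

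\head{Theorem 1}
In the RPA, every kick satisfies
\begin{equation}\label{eq:K1exact}
K^{(1)}(t)=
\begin{cases}
2t\tr\cM^t,&\epsilon=1,\\
t\,(\tr\cM^t+\tr\tilde\cM^t),&\epsilon=0,\\
2t\Tr\Phi^t,&\epsilon=-1.
\end{cases}
\end{equation}
If the kick is mixing, then for $t\ge9$
\begin{equation}\label{eq:main}
K^{(1)}(t)=\kappa t+\cO(t\rho^t),\qquad
K^{(2)}(t)=-\frac{2\epsilon t^2}{\cN}+\cO(t^3\rho^t).
\end{equation}
The implied constants are bounded by a universal polynomial in $\cN$, $C$, and
$1/\rho$. Conversely, $K^{(1)}(t)/(\kappa t)\to1$ only if the kick is mixing.
\medskip

For $\epsilon=0,1$ and $n\ge1$, we have
$\Phi^n(A)=\sum_{x,y}(\cM^{n-1})_{xy}A_{yy}\,VP_xV^\dagger$, and $\Phi$ has the
same nonzero eigenvalues as $\cM$. Let $\lambda_1$ be the second eigenvalue of
$\cM$ and $\chi_0$ the first eigenvalue of $\tilde\cM$, in order of decreasing
modulus. Then $\lambda=|\lambda_1|$ for $\epsilon=1$, and
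$\lambda=\max(|\lambda_1|,|\chi_0|)$ for $\epsilon=0$. So the hypothesis, the
decay rate, and the resulting Thouless time are those of Ref.~\cite{KPR}, where
powers of $t$ are left out of the error terms.

For $\epsilon=-1$, Ref.~\cite{KPR} also expresses the decay through
$\lambda_1$ and $\chi_0$, after discarding $2^t-2$ variants that decay one by
one. Their sum need not decay. The Appendix gives a kick with $\lambda_1=1/3$
and $\chi_0=2/3$ for which $K^{(1)}(t)=8t$, so the use of $\Phi$ is a necessary
correction. It also shows that a kick with nonzero diagonal entries is mixing
whenever the system has no unresolved unitary symmetry.

Theorem 1, like the result of Ref.~\cite{KPR}, does not bound the remaining
terms of Eq.~\eqref{eq:exact}, and we claim no such bound for a general kick.
We can give one after enlarging the Hilbert space. For a prime $p$, let
$(F_p)_{\xi\eta}=p^{-1/2}e^{2\pi i\xi\eta/p}$ be the Fourier matrix. Let
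$K_p(t)$ be the complete RPA form factor of the kick $V\otimes F_p$, with an
independent phase for each projector $P_x\otimes|\xi\rangle\langle\xi|$. Since
$F_p$ is symmetric, any time-reversal symmetry is retained.

\head{Theorem 2}
Let $K^{(1)}$, $K^{(2)}$, and $\Phi$ refer to any kick $V$. For $t\ge9$ and
every prime $p\ge4(2t)^{18}$,
\begin{equation}\label{eq:thm2}
\Big|K_p(t)-K^{(1)}(t)-\frac1pK^{(2)}(t)\Big|
\le\frac{2(2t)^{27}}{p^{3/2}}\,\Tr\Phi^t .
\end{equation}

Thus the retained diagrams are exactly the first two orders of an expansion in
$1/p$. Now fix a mixing kick $V$ and let $p\to\infty$. In the window
$\ln p/|\ln\rho|\le t\le p^{1/60}$, the errors in both theorems contribute
$o(t^2/p)$. With no diagram omitted, we therefore obtain
\begin{equation}
K_p(t)=\kappa t-\frac{2\epsilon t^2}{p\cN}+o\Big(\frac{t^2}{p\cN}\Big),
\end{equation}
which is Eq.~\eqref{eq:RMT} in dimension $p\cN$.

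\section{Rule to evaluate a long arc}\label{sec:rule}

An arc of length $n$ can be traversed by the two words in the same direction or
in opposite directions. We record both possibilities in the pair of tensors
\begin{equation}
G_n=\Big(\sum_{|w|=n}U_w\otimes\overline{U_w},\
\sum_{|w|=n}U_w\otimes\overline{U_{\tilde w}}\Big).
\end{equation}

\head{Lemma}
For a mixing kick, $G_n=G_\infty+\cO(\rho^n)$ for some limit $G_\infty$. For
any words $u$ and $u'$,
\begin{equation}\label{eq:rule}
\lim_{n\to\infty}\sum_{|v|=n}a(uv)\,\overline{b(u'v)}
=\frac{\kappa}{\cN}\tr\big(U_uU_{u'}^\dagger\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:h}
h_n:=\frac{\kappa}{\cN}\sum_{|w|=n}\tr\big(U_wU_{\tilde w}^\dagger\big)
=h_\infty+\cO(\rho^n),\qquad h_\infty=\frac{2\epsilon}{\cN}.
\end{equation}

\head{Proof}
The first tensor has the entries
\begin{equation}\label{eq:forward}
\sum_{|w|=n}(U_w)_{ij}\overline{(U_w)_{kl}}
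=\langle i|\Phi^n\big(|j\rangle\langle l|\big)|k\rangle
=\frac{\delta_{ik}\delta_{jl}}{\cN}+\cO(\rho^n).
\end{equation}
Hence $\sum_{|v|=n}a(uv)\overline{a(u'v)}\to\tr(U_uU_{u'}^\dagger)/\cN$. It
remains to treat the reversed words.

For $\epsilon=0$ and $n\ge1$, we have
$U_w=V|x_1\rangle V_{x_1x_2}\cdots V_{x_{n-1}x_n}\langle x_n|$, so
\begin{equation}\label{eq:backward}
\sum_{|w|=n}(U_w)_{ij}\overline{(U_{\tilde w})_{kl}}
=V_{il}\overline{V_{kj}}\,(\tilde\cM^{n-1})_{lj}=\cO(\rho^n).
\end{equation}
Reversed words therefore drop out in the limit, which proves all three claims.

For $\epsilon=\pm1$, write the antiunitary operator $\Theta=V\cT$ as complex
conjugation followed by a unitary matrix $J$. Equation~\eqref{eq:T} gives
$\Theta^2=\epsilon$ and $\Theta U_x^\dagger\Theta^{-1}=U_x$. Since the
transpose reverses products, these relations imply
\begin{equation}\label{eq:J}
J\overline J=\epsilon\mathbf 1,\qquad U_{\tilde w}=JU_w^{\top}J^\dagger .
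\end{equation}
So the second tensor is a fixed linear image of the first, and converges at the
same rate. Also $b=2a$, which gives Eq.~\eqref{eq:rule}. Finally,
Eq.~\eqref{eq:forward} gives
\[
\sum_{|w|=n}\tr\big(U_wJ\overline{U_w}J^\dagger\big)
=\frac1{\cN}\sum_{i,j}J_{ji}\overline{J_{ij}}+\cO(\rho^n)
=\epsilon+\cO(\rho^n),
\]
which is Eq.~\eqref{eq:h}.\hfill$\square$

\section{Leading-order SFF: linear ramp}\label{sec:first}

The first equalities in Eqs.~\eqref{eq:forward} and \eqref{eq:backward} do not
use mixing, and neither does Eq.~\eqref{eq:J}. Set $i=j$ and $k=l$ in those two
equalities, and sum. The first gives
\begin{equation}\label{eq:norm}
\sum_{|w|=t}|a(w)|^2=\Tr\Phi^t,
\end{equation}
which equals $\tr\cM^t$ when the projectors have rank one. The second gives
$\sum_{|w|=t}a(w)\overline{a(\tilde w)}=\tr\tilde\cM^t$ for $\epsilon=0$.
Together with $b=2a$ for $\epsilon=\pm1$, this proves
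Eq.~\eqref{eq:K1exact}. The first formula in Eq.~\eqref{eq:main} follows from
Eq.~\eqref{eq:mix} and $\Tr\Pi=1$.

For the converse, note that $K^{(1)}(t)/(\kappa t)-1=\sum_i\mu_i^t$, where the
$\mu_i$ are the eigenvalues in the definition of $\lambda$. The generating
function $\sum_i\mu_iz/(1-\mu_iz)$ of this sequence has a pole at $1/\mu_i$ for
every $\mu_i\ne0$. If the sequence tends to zero, there is no pole in the
closed unit disk, so $\lambda<1$.

\section{Second-order correction}\label{sec:second}

The following three steps apply to all classes at once.

\head{Step 1}
Let $f$ be any of $T-R$, $S$, and $\SR$. Then $f(m,n)=f(n,m)$. For $T-R$, this
follows by rotating both words and renaming $x\leftrightarrow y$. For the other
two, use $b(\tilde uv)=b(\tilde vu)$ and $b(x\tilde uxv)=b(x\tilde vxu)$.

Write the traces in Eq.~\eqref{eq:families} in components. Each term contains
one entry of $U_u$ and one conjugated entry of $U_u$ or $U_{\tilde u}$, and
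likewise for $v$. Hence $f(m,n)=B(G_m,G_n)$ for a bilinear form $B$ that does
not depend on $m$ or $n$. Expanding
$B(G_m-G_\infty,G_n-G_\infty)=\cO(\rho^{m+n})$ and using the symmetry, we get
\begin{equation}\label{eq:split}
f(m,n)=f(m,\infty)+f(n,\infty)-f(\infty,\infty)+\cO(\rho^{m+n})
\end{equation}
for all $m,n\ge0$.

\head{Step 2}
For $x\ne y$ we have $U_xU_y^\dagger=VP_xP_yV^\dagger=0$. Thus
$U_wU_{w'}^\dagger=0$ whenever $w$ and $w'$ end in different letters. In
particular, only words of the form $xux$ contribute to $h_{m+2}$. The rule
\eqref{eq:rule} now gives
\begin{align}
(T-R)(m,\infty)&=\frac{\kappa}{\cN}\sum_{x\ne y}\sum_{|u|=m}
\tr\big(U_{xuy}U_{yux}^\dagger\big)=0,\\
S(m,\infty)&=\frac{\kappa}{\cN}\sum_{|u|=m}
\tr\big(U_uU_{\tilde u}^\dagger\big)=h_m,\\
\SR(m,\infty)&=\frac{\kappa}{\cN}\sum_x\sum_{|u|=m}
\tr\big(U_{xux}U_{x\tilde ux}^\dagger\big)=h_{m+2}.
\end{align}

\head{Step 3}
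Insert these values in Eq.~\eqref{eq:split}. Up to $\cO(t\rho^t)$, the bracket
in Eq.~\eqref{eq:K2} equals
\begin{equation}
\Bigg[2\sum_{m=4}^{t-4}h_m-(t-7)h_\infty\Bigg]
-\Bigg[2\sum_{m=4}^{t-2}h_m-(t-5)h_\infty\Bigg]
=2\,(h_\infty-h_{t-3}-h_{t-2}).
\end{equation}
By Eq.~\eqref{eq:h}, this is $-4\epsilon/\cN+\cO(\rho^t)$. Multiplication by
$t^2/2$ gives the second formula in Eq.~\eqref{eq:main}.

Every linear or bilinear form used above has bounded coefficients and a number
of terms polynomial in $\cN$. Exponents of $\rho$ were shifted only by bounded
amounts. This gives the stated bound on the constants and completes the proof
of Theorem 1.\hfill$\square$

\section{Omitted diagrams: proof of Theorem 2}\label{sec:omitted}

Partition expansions for Fourier matrices with random phases appear, for a
different observable, in Ref.~\cite{Banica}. In our case each diagram reduces
to a Gauss sum.

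\subsection{The size of a diagram}

Let $D$ have $t-s$ blocks, and regard the blocks as vertices. The positions of
$w$ and $w'$ trace two closed walks of length $t$ on these vertices, which we
call blue and red. Amplitudes factorize over tensor products, so
\begin{equation}
K_p(t)=\sum_Dc_DX_D\gamma_D,\qquad
\gamma_D=p^{-t}\sum_{\xi\in\mathbb F_p^{\,t-s}}e^{2\pi iQ_D(\xi)/p},\qquad
Q_D=\sum_{\text{blue steps }ij}\xi_i\xi_j-\sum_{\text{red steps }ij}\xi_i\xi_j .
\end{equation}
Here $X_D$ refers to $V$. Let $r$ be the rank of $Q_D$ over $\mathbb F_p$, and
put $g=2s+r$. After diagonalizing $Q_D$, each nonzero square contributes a
Gauss sum of modulus $\sqrt p$. Therefore $|\gamma_D|=p^{-g/2}$.

In the sum defining $X_D$, each of $w$ and $w'$ determines the other. The
Cauchy--Schwarz inequality and Eq.~\eqref{eq:norm} then give
$|X_D|\le\Tr\Phi^t$.

\subsection{Diagrams with $g\le2$}

Suppose first that $s=0$. Both walks are then Hamiltonian cycles, and each
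undirected red cycle represents $2t$ diagrams. Let $A$ be the blue adjacency
matrix minus the red one, so that $2Q_D=\xi^\top A\xi$. If $A=0$, the cycles
coincide and $\gamma_D=1$. These diagrams give $K^{(1)}$.

Otherwise choose $A_{ij}\ne0$. The diagonal of $A$ vanishes, so its principal
submatrix on $\{i,j\}$ is invertible and $r\ge2$. If $r=2$, the Schur
complement of this submatrix vanishes. This means that
$A=(\alpha\beta^\top+\beta\alpha^\top)/A_{ij}$, where $\alpha$ and $\beta$ are
columns $i$ and $j$ of $A$. The zero diagonal forces $\alpha$ and $\beta$ to
have disjoint supports. So $Q_D$ is a product of two independent linear forms,
which gives $\gamma_D=1/p$. Moreover, the edges lying in only one of the cycles
form a complete bipartite graph. At each vertex this graph has equally many
blue and red edges, so its degrees are $2$ or $4$. There are three
possibilities.

(i) The graph is $K_{2,2}$. Two disjoint blue edges are removed, and the two
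remaining arcs are rejoined in the only other way that gives one cycle. This
reverses a segment $i,\dots,j$, with at least two letters in each arc. It is a
transposition at distance $1$ or $2$ if one arc has two or three letters, and
an $S$ diagram otherwise.

(ii) The graph is $K_{2,4}$. The two vertices $i,j$ of degree four exchange
their neighbors. This is a transposition at cyclic distance at least $3$.

(iii) The graph is $K_{4,4}$. The blue cycle then closes on eight vertices,
which is impossible for $t\ge9$.

Conversely, every move in (i) or (ii) has $r=2$, because $Q_D$ equals
$(\xi_i-\xi_j)(\xi_{i-1}-\xi_{j+1})$ or
$(\xi_i-\xi_j)(\xi_{i-1}+\xi_{i+1}-\xi_{j-1}-\xi_{j+1})$, respectively. The red
cycle determines the removed edges in (i) and the exchanged vertices in (ii).
So we obtain each $T$ and $S$ diagram exactly once.

The remaining case is $s=1$ and $r=0$, for which $c_D=-1$ and $\gamma_D=1/p$.
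Edge multiplicities are at most $2<p$, so $Q_D=0$ says that the two walks have
the same multiset of undirected edges. The blue walk is a figure eight $xuxv$,
and the red walk runs through each loop in one of two directions. Up to
rotation and reversal, it is therefore $xuxv$ or $x\tilde uxv$. These two
differ exactly when $|u|,|v|\ge2$, and each represents $2t$ diagrams. They are
the $R$ and $\SR$ diagrams.

Altogether, the diagrams with $g\le2$ sum to $K^{(1)}+K^{(2)}/p$.

\subsection{Diagrams with $g\ge3$}

Fix $s$ and $r$. Blocks of size greater than two contain at most $2s$ positions
of $w'$, so at most $4s$ red steps touch them. Restrict the matrix of $Q_D$ to
the blocks of size two. It has rank at most $r$ and at most four nonzero
entries in each row, hence at most $4r$ nonzero columns. A red step between two
such blocks that are not blue neighbors must start at one of these columns.
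Each such block starts only one red step, so there are at most $4r$ steps of
this kind.

Choose a permutation $\pi$ that matches each position of $w'$ to a position of
$w$ in the same block. We have shown that $\pi(\tau+1)-\pi(\tau)=\pm1$ modulo
$t$, with at most $4s+4r$ exceptions. Thus $\pi$ consists of at most $4s+4r+1$
runs. A run, possibly empty, is specified by its start, length, and direction
in at most $(2t)^2$ ways. The diagram is recovered from $\pi$ by $s$ mergers of
blocks, each chosen in at most $t^2$ ways.

A joint cumulant of $n$ variables of modulus one is bounded by
$\sum_\sigma(|\sigma|-1)!\le n^n$, where $\sigma$ runs over the partitions of
$n$ points. Hence $|c_k|\le(2k)^{2k}\le(2t)^{4(k-1)}$ for $2\le k\le t$, and
$|c_D|\le(2t)^{4s}$.

The sum of $|c_D|$ at fixed $s$ and $r$ is therefore at most
$(2t)^{14s+8r+2}\le(2t)^{8g+2}$. Since $s$ takes at most $t$ values, the sum at
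fixed $g\ge3$ is at most $(2t)^{9g}$. The omitted diagrams contribute at most
\[
\Tr\Phi^t\sum_{g\ge3}\bigg(\frac{(2t)^9}{\sqrt p}\bigg)^{g}
\]
in modulus. The ratio of this series is at most $1/2$, which proves
Eq.~\eqref{eq:thm2}.\hfill$\square$

\section{Conclusion}\label{sec:conclusion}

For a mixing kick in the RPA, the first two orders of the diagrammatic
expansion follow from three facts: long arcs converge, distinct projectors are
orthogonal, and time reversal acts on words by Eq.~\eqref{eq:J}. No lattice
geometry is used, so the proof applies in any spatial dimension.

Reference~\cite{KPR} also estimates how the Thouless time scales with system
size in particular fermionic models, by numerics and by a weak-kick expansion
of $\cM$. We have not rederived these applications. For $\epsilon=0,1$ they
start from Eq.~\eqref{eq:K1exact} as before, while for $\epsilon=-1$ the
relevant spectrum is that of $\Phi$. Bounding the omitted diagrams for those
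models, without a Fourier factor, is a problem that we leave open.

\appendix

\section{The mixing condition for $\cT^2=-1$}\label{app:mixing}

\head{Statement}
Let $\epsilon=-1$. Suppose that all diagonal entries of $V$ are nonzero, and
that only scalars commute with $V$ and all the $P_x$. Then the kick is mixing.

\head{Proof}
Let $\Phi(A)=\mu A$ with $A\ne0$ and $|\mu|\ge1$. In the Hilbert--Schmidt inner
product, $\Phi$ is the orthogonal projection onto block-diagonal matrices
followed by the isometry $A\mapsto VAV^\dagger$. So $A$ is block diagonal and
$VA=\mu AV$. Every operator $Y$ on a doublet obeys
$\cT Y^\dagger\cT^{-1}=(\tr Y)\mathbf 1-Y$. By Eq.~\eqref{eq:T}, $P_xVP_x$ is
therefore a multiple of $P_x$, and it is nonzero by assumption. The diagonal
blocks of $VA=\mu AV$ now give $\mu=1$. Thus $A$ commutes with $V$ and all the
$P_x$. It is a nonzero scalar, and so it is not traceless.\hfill$\square$
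\medskip

We next show that $\cM$ and $\tilde\cM$ do not decide mixing. Take six
doublets, with $V=F_6\otimes\mathbf 1_2$ and the usual spin-$1/2$ time
reversal. As the Kramers basis, use the eigenbasis of each of the three Pauli
matrices in two of the doublets. Let $e_1,\dots,e_{12}$ be the resulting
spinors, with Bloch vectors $\vec n_i$. Then
\begin{equation}
\cM_{ij}=\frac{1+\vec n_i\cdot\vec n_j}{12},\qquad
\tilde\cM_{ij}=\frac{\langle e_i|e_j\rangle^2}{6},\qquad
\sum_i\vec n_i=0,\qquad \sum_i\vec n_i\vec n_i^{\top}=4\cdot\mathbf 1_3 .
\end{equation}
It follows that $\lambda_1=1/3$. The Gram matrix $\tilde\cM$ has the same
nonzero eigenvalues as
\[
\frac16\sum_i\big(|e_i\rangle\langle e_i|\big)^{\otimes2}
=\frac12+\frac16\sum_{\nu=1}^3\sigma_\nu\otimes\sigma_\nu ,
\]
so $\chi_0=2/3$. However, $\Phi$ acts trivially on the spin, and
$\Tr\Phi^t=4$. Hence $K^{(1)}(t)=8t$. The two matrices fail to detect the
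conserved spin.

They can also give the wrong decay rate when there is no conserved quantity.
Write the above kick as $e^{-iH_1}$, with $H_1$ time-reversal invariant and
with spectrum in $[0,3\pi/2]$. After a small perturbation, $H_1$ is still a
function of $V$, and the diagonal entries of $V$ are still nonzero. For almost
every time-reversal invariant $H_1$, only scalars commute with $H_1$ and all
the $P_x$. Indeed, this is a maximal-rank condition on a linear system whose
coefficients are linear in $H_1$. It holds, for example, when the blocks
$(1,x)$ are all $\mathbf 1_2$ and the blocks $(2,3)$ and $(2,4)$ are
$i\sigma_1$ and $i\sigma_2$.

By the Statement and continuity of eigenvalues, there are thus mixing kicks
with $|\lambda_1|,|\chi_0|<3/4$ and $\lambda$ arbitrarily close to $1$. The
generating function in Sec.~\ref{sec:first} shows that their true decay rate is
$\limsup_{t\to\infty}|K^{(1)}(t)/(2t)-1|^{1/t}=\lambda$.

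\end{document}
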